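# Training Through a Decoder: A Sharp Compression Threshold and How Randomness Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSep trains a $d$-dimensional model by updating a $p$-dimensional message, which the clients expand with a fixed decoder. Its guarantee is convergence to a stationary point. We ask how small $p$ can be if every stationary point must decode to the optimal model. We consider smooth strongly convex losses with condition number $\kappa$ and a $k$-sparse minimizer. If one decoder must serve all such losses and $k=o(d)$, the least possible ratio $p/d$ tends to $((\kappa-1)/(\kappa+1))^2$. A self-tuned debiased LASSO attains this threshold, and gradient descent through it converges linearly from every initial point. If the decoder is instead drawn independently of the loss, then $p=O(\kappa^4k\log^5 d)$ suffices. With high probability, our random decoder gives a global Polyak–Łojasiewicz inequality with a dimension-free constant.

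## 1 Introduction

In Federated Learning (FL), messages should be short even when the model is large. Li and Huang [1] address this conflict with FedSep. The server stores a communication parameter $\omega\in\mathbb R^p$. Clients decode it into a model $D(\omega)\in\mathbb R^d$ and return their updates through the transposed Jacobian of $D$. For compression, [1] takes $D$ to be the LASSO estimator of a Gaussian sketch.

Compressed sensing shows that $p=O(k\log(ed/k))$ is enough to *represent* every $k$-sparse model. In FedSep, however, nobody knows the optimal model in advance. Its message has to be found by descending $f\circ D$, which is generally nonconvex even when the loss $f$ is convex. This leads to our question:

> How small can the communication layer be if the decoder must create no spurious stationary points?

The answer depends on whether the loss may depend on the decoder. Put $\rho=(\kappa-1)/(\kappa+1)$. Our **contributions** are:

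1. **A sharp threshold.** A decoder that serves all losses needs $p\ge\rho^2d$, even for $k=1$. For $k=o(d)$, an explicit decoder works with $p=(\rho^2+o(1))d$. At $\kappa=3$, for example, the best asymptotic compression factor is four.
2. **An exponential gain from randomness.** A random decoder with $p=O(\kappa^4k\log^5d)$ serves any one fixed loss with high probability. The decoder is drawn once, and the guarantee covers all of $\mathbb R^p$.
3. **Nearly matching bounds in the remaining parameters.** For all $k$ and $\kappa$, the dimension needed to serve all losses is $k+\rho^2d$ up to logarithmic factors. The Lipschitz constant of our random decoder is optimal up to a factor $O(\kappa\log d)$.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\Sigma_s$ is the set of $s$-sparse vectors in $\mathbb R^d$, where $d\ge2$. For a vector $u$, $u_i^\downarrow$ is its $i$-th largest magnitude, and $u_T$ is $u$ with the entries outside $T$ set to zero. Soft thresholding is $\mathrm{soft}_\tau(u)_i=\mathrm{sign}(u_i)(|u_i|-\tau)_+$. We write $\partial h$ for the Clarke subdifferential and $\Gamma=d/p$. The letters $C,c$ denote positive absolute constants.

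## 2 Related Works

**Low-dimensional Training.** Training in random subspaces is studied in [2, 3, 4] and applied to FL in [5]. That theory concerns affine decoders, which need $p=d$ to represent all $1$-sparse models. Gradient sketching [6] does not differentiate through a fixed decoder, so our lower bounds do not apply to it.

**Landscapes of Parametrizations.** Levin, Kileel and Boumal [7] characterize smooth parametrizations that preserve stationarity for all costs. Christof [8] finds spurious stationary points of underparametrized models when the labels are unrestricted. Our losses have minimizers that the decoder represents exactly. Yarotsky [9] constructs two-parameter models that learn most targets from a given distribution, under squared loss and from a fixed initial point. We treat general strongly convex losses and all initial points. Conditioning thresholds for spurious second-order points are known for matrix factorization [10, 11]. Those results fix the parametrization, while we optimize over all decoders.

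**Compressed Sensing.** The closest analogue of our dichotomy is due to Cohen, Dahmen and DeVore [12]. They show that $\ell_2$ instance optimality needs $\Omega(d)$ measurements uniformly, but far fewer in probability. Our lower bound uses their trace argument. Stable decoders are studied in [13]. These works concern recovery error and give no guarantee for training through the decoder.

Our constructions borrow LASSO debiasing [14, 15], thresholds based on order statistics [16], nonconvex sorted penalties [17], and the regularizing effect of noise [18]. To our knowledge, both landscape guarantees below are new.

## 3 One Decoder for All Losses

A *decoder* is a locally Lipschitz map $D:\mathbb R^p\to\mathbb R^d$. This includes the solution maps of the smooth, strongly convex lower problems in [1]. With a decoder shared by $M$ clients, the FedSep objective is
$$h(\omega)=f(D(\omega)),\qquad f=\frac1M\sum_{m=1}^Mf^{(m)}.$$
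We use full participation, exact gradients and one local step.

**Algorithm 1** Training through a decoder $D$

1. **Input:** initial message $\omega_0$ and step size $\alpha$.
2. **for** $t=0,1,\dots$ **do**
3. &emsp;Each client computes $x_t=D(\omega_t)$ and the Jacobian $J_t$. At a kink, all clients use the same limit of nearby Jacobians.
4. &emsp;Client $m$ sends $J_t^\top\nabla f^{(m)}(x_t)$.
5. &emsp;The server averages these vectors to get $\xi_t\in\partial h(\omega_t)$ and sets $\omega_{t+1}=\omega_t-\alpha\xi_t$.
6. **end for**

**Decode Stage.** Fix an integer $s$ and a matrix $S\in\mathbb R^{p\times d}$ with $SS^\top=\Gamma I$. Put $E=I-S^\top S$ and
$$\beta(z)=\frac1s\sum_{i=s+1}^{2s}z_i^\downarrow,\qquad \eta(z)=\mathrm{soft}_{\beta(z)}(z).$$
Our first decoder is $D_0(\omega)=z$, where $z$ solves
$$z=S^\top\omega+E\,\eta(z).\tag{1}$$
Throughout, we write
$$\theta=\eta(z),\qquad r=\omega-S\theta,\qquad v=S^\top r=z-\theta .$$
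Since $v\in\beta(z)\,\partial\|\theta\|_1$, the vector $\theta$ solves the LASSO problem of [1] with penalty $\beta(z)$. Thus $D_0$ tunes the penalty from the message and adds the debiasing term $v$.

**Encode Stage.** On each linear piece $\eta(z)=Nz$, the encoder is $J^\top=S\sum_{q\ge0}(N^\top E)^q$. Under Assumption 3.3 below, this series and the iteration for Eq. (1) converge geometrically.

### 3.1 Convergence Analysis

**Assumption 3.1.** The loss $f$ is $\mu$-strongly convex and $L$-smooth, with $L/\mu\le\kappa$, and its minimizer $y$ lies in $\Sigma_k$. We denote this class by $\mathcal F(k,\kappa)$.

Only the average loss is constrained, so the clients may be heterogeneous.

**Definition 3.2.** A decoder is *benign* for $f$ if its range contains $y$ and $0\in\partial h(\omega)$ implies $D(\omega)=y$. Let $p^*(d,k,\kappa)$ be the least $p$ for which one decoder is benign for all of $\mathcal F(k,\kappa)$.

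**Assumption 3.3.** We have $0<\delta\le1/100$, $k/\delta^2\le s\le p/3$, and
$$|\langle b',Eb\rangle|\le\delta\|b'\|\|b\|\qquad\text{for all }b,b'\in\Sigma_{3s}.$$

This is a restricted isometry condition. By a *random sketch* we mean $S=\sqrt\Gamma(GG^\top)^{-1/2}G$, where $G$ is a standard Gaussian $p\times d$ matrix.

**Proposition 3.4.**

*a) Let $\delta\le1/100$, $s\ge k/\delta^2$ and $C\delta^{-2}s\log(ed/k)\le p\le d$. A random sketch satisfies Assumption 3.3 with probability at least $1-e^{-c\delta^2p}$.*

*b) Under Assumption 3.3, Eq. (1) has a unique solution. The map $D_0$ is piecewise linear and $8\sqrt\Gamma$-Lipschitz, and $D_0(Su)=u$ for every $u\in\Sigma_s$.*

We first state the obstruction.

**Theorem 3.5.** *Let $p<\rho^2d$, let $D$ be any decoder, and let $\omega$ be any point where $D$ is differentiable. There is a quadratic $f\in\mathcal F(1,\kappa)$ with minimizer $y\ne D(\omega)$ and $\nabla h(\omega)=0$. If $D$ is affine near $\omega$, then $\omega$ is a local minimum of $h$.*

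Just above this threshold, $D_0$ works.

**Theorem 3.6.** *Let $\epsilon>0$ and $\sqrt{p/d}\ge\rho+\epsilon$, and suppose Assumption 3.3 holds with $\delta=\epsilon/100$. Then $D_0$ is benign for every $f\in\mathcal F(k,\kappa)$. From every initial point, Algorithm 1 with $\alpha=\epsilon/(192L\sqrt\Gamma)$ satisfies*
$$\|\omega_t-Sy\|^2\le(1-10^{-4}\epsilon^2)^t\,\|\omega_0-Sy\|^2 .$$

**Corollary 3.7.** *For fixed $\kappa$, as $k/d\to0$,*
$$\frac{p^*(d,k,\kappa)}d\longrightarrow\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

The proofs are in Appendices A and B.

**Remark 1.** The LASSO decoder with a fixed positive penalty vanishes near $\omega=0$. It is therefore not benign for any loss with $y\ne0$.

## 4 Random Decoders for Individual Losses

The loss in Theorem 3.5 is chosen after the decoder. In FL, the data usually exist before the shared random seed is drawn. We now use this independence.

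### 4.1 The Dithered Decoder

Set
$$\ell=\lceil2\log_2d\rceil+2,\quad \delta=\frac1{240\kappa\ell},\quad n=\Big\lceil\frac k{\ell\delta^2}\Big\rceil,\quad s=\ell n,\quad W=\frac{\sqrt\Gamma}\delta,$$
and define the weights $a_i=W^22^{(i-s)/n}$ for $n<i\le s$. Draw a random sketch $S$ and an independent uniform unit vector $\zeta\in\mathbb R^d$. With $z$ and $r$ as in Section 3, define
$$D_1(\omega)=z+\chi\zeta,\qquad \chi^2=\sum_{i=n+1}^sa_i(z_i^\downarrow)^2+W^2\|r\|^2,\quad\chi\ge0.\tag{2}$$

The intuition is as follows. A decoder cannot add a penalty to the loss, but it can add noise to the model, and strong convexity turns that noise into a penalty of order $\chi^2$. The largest weights suppress the dense term $v$, through which gradients could become correlated with $S$. The weights double only once every $n\gg k$ ranks. A large penalty gradient is therefore spread over many coordinates and cannot cancel the pull of a $k$-sparse minimizer.

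**Theorem 4.1.** *Let $C\kappa^4k\log^5d\le p\le d$, and fix $f\in\mathcal F(k,\kappa)$. With probability at least $1-\exp(-cp/(\kappa\log d)^2)$, the decoder $D_1$ is well defined and $5W$-Lipschitz, $D_1(Sy)=y$, and*
$$\|\xi\|^2\ge\frac\mu8\big(h(\omega)-f(y)\big)\qquad\text{for all }\omega\in\mathbb R^p\text{ and }\xi\in\partial h(\omega).\tag{3}$$
*In particular, $D_1$ is benign for $f$.*

For fixed $k$ and $\kappa>1$, randomization thus lowers the dimension from $\Theta(d)$ to $O(\log^5d)$.

### 4.2 Consequences and Optimality

The same decoder covers the regime $\kappa\to1$, where Corollary 3.7 does not identify the order of $p^*$.

**Corollary 4.2.** *For all $1\le k\le d$ and $\kappa\ge1$,*
$$\max\{k,\rho^2d\}\le p^*(d,k,\kappa)\le C\big(k\log^5d+\rho^2d\log^2d\big).$$

The Lipschitz constant in Theorem 4.1 is $O(\kappa\log d\,\sqrt{d/p})$. The square root is necessary.

**Proposition 4.3.** *Consider a random $\Lambda$-Lipschitz decoder. Suppose that for each $y\in\Sigma_1$, Eq. (3) holds with probability at least $1/2$ for $f(x)=\frac12\|x-y\|^2$ and $\mu=1$. Then $\Lambda^2\ge d/(32p)$.*

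The proofs are in Appendix C.

## 5 Conclusion

Representing sparse models and training them through a decoder require very different message lengths. A decoder for all losses needs asymptotically a fraction $\rho^2$ of the model dimension. A random decoder for one loss needs only $\kappa^4k\,\mathrm{polylog}(d)$ coordinates.

The results assume exact sparsity and exact gradients, and the constants are large. For curved decoders, the points in Theorem 3.5 may be saddles. Theorem 4.1 concerns the landscape and does not claim a saving in total communication over all rounds. The optimal powers of $\kappa$ and $\log d$ in that theorem remain open.

## A Properties of the Decoder

Define the norm
$$\|u\|_\bullet=\max\{\langle b,u\rangle:b\in\Sigma_{3s},\ \|b\|\le1\}.$$
Note that $E^2=(\Gamma-1)I-(\Gamma-2)E$. Hence, under Assumption 3.3, every $b\in\Sigma_{3s}$ and $w\in\mathbb R^p$ satisfy
$$\|Eb\|_\bullet\le\delta\|b\|,\quad \|Sb\|\le1.01\|b\|,\quad \|S^\top w\|_\bullet\le1.01\|w\|,\quad \|Eb\|^2\le(\Gamma-1+\delta\Gamma)\|b\|^2.\tag{4}$$
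Writing $\beta=\beta(z)$, we also have $\|v\|=\sqrt\Gamma\|r\|$ and $\|v\|_\infty\le\beta\le z^\downarrow_{s+1}$.

### A.1 Proof of Proposition 3.4

*Part a).* The matrix $S^\top S/\Gamma$ projects onto a uniformly random $p$-dimensional subspace. For a fixed unit vector $u$ and $0<t<1$, the bound in [19] gives $\Pr(|\langle u,Eu\rangle|>t)\le2e^{-pt^2/12}$. By polarization, for fixed $u,u'$,
$$\Pr\big(|\langle u',Eu\rangle|>t\|u'\|\|u\|\big)\le4e^{-pt^2/12}.\tag{5}$$

Following [20], let $\mathcal N$ be the union of $1/4$-nets of the unit spheres of all $3s$-dimensional coordinate subspaces. We can take $|\mathcal N|\le\binom d{3s}9^{3s}$. The supremum of the absolute value of a linear or bilinear form over unit vectors in $\Sigma_{3s}$ is at most twice its maximum over $\mathcal N$. A union bound in Eq. (5), with $t=\delta/2$, proves the claim.

*Part b).* Choose a permutation $\pi$, signs $\sigma\in\{\pm1\}^d$, and an integer $t\in[s,2s]$. The associated *cell* is the closed polyhedral cone on which
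$$\sigma_{\pi(i)}z_{\pi(i)}=z_i^\downarrow\ \text{ for all }i,\qquad z_t^\downarrow\ge\beta(z)\ge z_{t+1}^\downarrow.$$
These cells cover $\mathbb R^d$. Let $H$, $T$ and $B$ be the images under $\pi$ of the ranks $[1,s]$, $[1,t]$ and $[s+1,2s]$, respectively. On the cell, $\eta(z)=Nz$, where
$$Nu=u_T-\frac{\langle\sigma_B,u\rangle}s\,\sigma_T .$$
The vector $Nu$ is $2s$-sparse, and $\|Nu\|\le\|u_T\|+\sqrt2\|u_B\|\le3\|u\|_\bullet$. Thus $\|ENu\|_\bullet\le3\delta\|u\|_\bullet$.

Splitting line segments among cells shows that $E\eta$ is a $3\delta$-contraction in $\|\cdot\|_\bullet$. Hence Eq. (1) has a unique solution. By Eq. (4), this solution is $1.1$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\bullet$. For $u\in\Sigma_s$ we have $\eta(u)=u$, so $D_0(Su)=u$.

On the preimage of a cell, $z=(I-EN)^{-1}S^\top\omega$. These preimages are finitely many polyhedral cones covering $\mathbb R^p$. Call $\omega$ *regular* if it lies in the interior of one of them. Almost every point is regular, and at such a point we use the data $\pi,H,T,B,N$ of that cell.

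At a regular point, derivatives in a unit direction satisfy
$$\|\dot z\|_\bullet\le1.1,\qquad\|\dot\theta\|\le3.3,\qquad\|\dot r\|\le4.4.\tag{6}$$
Therefore $\|\dot z\|\le3.3+4.4\sqrt\Gamma\le8\sqrt\Gamma$. □

### A.2 Directional Derivatives

Let $y\in\Sigma_k$ and $R_0=\|z-y\|$. Among the $m$ largest entries of $z$, at least $m-k$ lie outside the support of $y$. Thus
$$z_m^\downarrow\le R_0/\sqrt{m-k}\qquad(m>k).\tag{7}$$

**Lemma A.1.** *Suppose Assumption 3.3 holds. Let $\omega$ be regular and $u\in\Sigma_s$, and differentiate in the direction $\omega-Su$. There is $b\in\Sigma_{3s}$ with*
$$\dot z=z-u+Eb,\qquad\dot r=r-Sb .$$

*a) If $u$ is supported on $H$, then $b=0$.*

*b) If $u=y$, then $\|b\|\le(1+6\delta)R_0$ and $\|b\|_1\le8\delta\sqrt s\,R_0$.*

*Proof.* Put $b=\dot\theta-\theta+u$, which is supported on $T\cup\operatorname{supp}u$. The two identities follow from $r=\omega-S\theta$ and $z=\theta+S^\top r$. Since $\dot\theta=N\dot z$,
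$$b=(u-Nu)+NEb,\qquad\|NEb\|\le3\delta\|b\|.$$
If $u$ is supported on $H$, then $Nu=u$, which proves a).

For b), Eq. (7) gives $\|y_{H^c}\|\le R_0+\sqrt k\,z^\downarrow_{s+1}\le(1+2\delta)R_0$. Moreover,
$$y-Ny=y_{T^c}+\frac{\langle\sigma_B,y\rangle}s\sigma_T,\qquad|\langle\sigma_B,y\rangle|\le\sqrt k\,\|y_{H^c}\|.$$
The two summands have disjoint supports. Hence $\|y-Ny\|\le(1+\delta^2)\|y_{H^c}\|$ and $\|y-Ny\|_1\le3\sqrt k\|y_{H^c}\|$. It follows that
$$\|b\|\le\frac{(1+\delta^2)(1+2\delta)}{1-3\delta}R_0\le(1+6\delta)R_0,$$
$$\|b\|_1\le3.06\sqrt k\,R_0+3\delta\sqrt{2s}\,\|b\|\le8\delta\sqrt s\,R_0.\qquad\square$$

**Lemma A.2.** *Let $h$ be locally Lipschitz. Let the vector field $\Delta$ and the function $\Phi$ be continuous near $\omega$. If $\langle\nabla h,\Delta\rangle\ge\Phi$ almost everywhere near $\omega$, then $\langle\xi,\Delta(\omega)\rangle\ge\Phi(\omega)$ for every $\xi\in\partial h(\omega)$.*

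*Proof.* The set $\partial h(\omega)$ is the convex hull of limits of gradients at points outside any prescribed null set [21, Theorem 2.5.1]. □

## B Proofs for Section 3.1

### B.1 Proof of Theorem 3.5

Let $x=D(\omega)$, and let $P$ project orthogonally onto the range of the Jacobian $J$ at $\omega$. Since $\sum_j\|Pe_j\|^2\le p$, some $j$ has $\|Pe_j\|\le\sqrt{p/d}$. Take $y=te_j$ with $t>2\|x\|/(\rho-\sqrt{p/d})$, and put $w=x-y\neq0$. Then
$$\|Pw\|\le\|x\|+t\sqrt{p/d}\le\rho(t-\|x\|)\le\rho\|w\|.$$

A scaled Householder reflection gives a symmetric matrix $Q$ with $\|Q\|\le\rho$ and $Qw=-Pw$. Define $f(u)=\frac12\langle u-y,(I+Q)(u-y)\rangle$. Its condition number is at most $(1+\rho)/(1-\rho)=\kappa$, and
$$\nabla h(\omega)=J^\top(w-Pw)=0.$$
If $D$ is affine near $\omega$, then $h$ is convex there, so $\omega$ is a local minimum. □

### B.2 Proof of Theorem 3.6

Let $\omega$ be regular, and differentiate in the direction $\omega-Sy$.

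We have $|v_i|\le\min\{|z_i|,\beta\}$, so Eq. (7) gives $\|v\|^2\le R_0^2+k\beta^2\le(1.01R_0)^2$. Also, $|v_i|=\beta$ on $H$. Together with Eq. (4), this yields
$$\|\theta-y\|\le2.01R_0,\qquad\|\omega-Sy\|\le4R_0,\qquad\sqrt s\,\beta\le1.01\|r\|\le\frac{1.03R_0}{\sqrt\Gamma}.\tag{8}$$
By continuity, these bounds hold at every $\omega$.

Since $Ev=(1-\Gamma)v$, Lemma A.1 gives
$$|\langle z-y,Eb\rangle|\le\delta\|\theta-y\|\|b\|+\Gamma\beta\|b\|_1\le11\delta\sqrt\Gamma R_0^2 .$$
Consequently,
$$\langle z-y,\dot z\rangle\ge(1-11\delta\sqrt\Gamma)R_0^2,$$
$$\|\dot z\|^2\le\big[1+22\delta\sqrt\Gamma+(\Gamma-1+\delta\Gamma)(1+6\delta)^2\big]R_0^2\le\Gamma(1+36\delta)R_0^2 .$$

The map $\nabla f-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz. Thus $\nabla f(z)=\frac{L+\mu}2(z-y+w)$ with $\|w\|\le\rho R_0$, and
$$\langle\nabla h(\omega),\omega-Sy\rangle\ge\frac{L+\mu}2\sqrt\Gamma\,\big(\Gamma^{-1/2}-\rho-29\delta\big)R_0^2\ge\frac{\epsilon L\sqrt\Gamma}3R_0^2 .$$
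By Lemma A.2, this bound holds at every $\omega$ for every $\xi\in\partial h(\omega)$. Hence $D_0$ is benign.

Finally, $\|\xi\|\le8\sqrt\Gamma LR_0$. With the stated step size,
$$\|\omega-\alpha\xi-Sy\|^2\le\|\omega-Sy\|^2-\frac{\epsilon^2R_0^2}{288}+\frac{\epsilon^2R_0^2}{576}.$$
The second bound in Eq. (8) gives the rate. □

### B.3 Proof of Corollary 3.7

Every decoder is differentiable somewhere by Rademacher's theorem, so Theorem 3.5 gives $p^*\ge\rho^2d$.

Fix $0<\epsilon<1-\rho$. Take $p=\lceil(\rho+\epsilon)^2d\rceil$, $\delta=\epsilon/100$ and $s=\lceil k/\delta^2\rceil$. Proposition 3.4 applies once $k\log(ed/k)\le c\epsilon^6d$, and then Theorem 3.6 gives $p^*\le p$. Let $k/d\to0$ and then $\epsilon\to0$. □

## C Proofs for Section 4

After enlarging $L$ to $\kappa\mu$ and rescaling $f$, we may assume $L=1$ and $\mu=1/\kappa$. For a sufficiently large constant in Theorem 4.1, the parameters satisfy
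$$\frac k{\delta^2}\le s\le\frac{2k}{\delta^2},\qquad\delta^2p\ge Cs\log d,\qquad n\ge2k,\qquad W^2\le d,\qquad\ell\ge5 .$$
In particular, $a_m\le W^22^{2-\ell}\le1/n$ for $n<m\le2n$.

### C.1 Concentration of Gradients

A nonquadratic loss can behave differently at infinitely many scales, so we cannot take a union bound over all of them. We need concentration only at distances from $y$ in the open set
$$\mathcal R=\bigcup_{j\in\operatorname{supp}y}\big(|y_j|/8,\ 4\kappa\sqrt k\,|y_j|\big).$$
The other distances are handled by an exact identity in Case 1 of Lemma C.2.

**Lemma C.1.** *With probability at least $1-e^{-c\delta^2p}$, both of the following hold.*

*(G1) Assumption 3.3 holds with $\delta/3$ in its displayed inequality. Also $\|\zeta\|_\bullet\le1/(2W)$, $\|E\zeta\|_\bullet\le\delta/3$ and $\|S\zeta\|\le2$.*

*(G2) Whenever $R\in\mathcal R$, $u\in\Sigma_{2s}$, $\|u-y\|\le1.1R$ and $|t|\le1.1R$,*
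$$\|E\nabla f(u+t\zeta)\|_\bullet\le\delta R,\qquad\|S\nabla f(u+t\zeta)\|\le8R,\qquad|\langle\nabla f(u),\zeta\rangle|\le R/W.$$

*Proof.* We use Eq. (5), conditionally on $\zeta$, and the spherical cap bound [22]
$$\Pr(|\langle w,\zeta\rangle|>t\|w\|)\le2e^{-dt^2/2}.$$
Since $d/W^2=\delta^2p$, union bounds over $\mathcal N$ and $\mathcal N^2$ give (G1).

For (G2), choose a power of two $R'$ with $R'\le R<2R'$. At most $k(\log_2(32\kappa\sqrt k)+2)\le d^2$ values of $R'$ occur. For each one, take an $R'/d^2$-net of
$$\{(u,t):u\in\Sigma_{2s},\ \|u-y\|\le3R',\ |t|\le3R'\}.$$
These nets are deterministic and have $d^{O(s)}$ points in total. At each net point, the gradients in (G2) have norm at most $6R'$.

By the two tail bounds and a union bound, the three quantities in (G2) are at most $\delta R'/2$, $7R'$ and $R'/(2W)$ at every net point, except with probability $d^{O(s)}e^{-c\delta^2p}$.

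Moving to the nearest net point changes a gradient by at most $2R'/d^2$. Since $\|E\|,\|S\|\le d$, $\delta\ge d^{-1/2}$ and $W\le\sqrt d$, this proves (G2). □

### C.2 Descent Lemma

For $h=f\circ D_1$, write $x=D_1(\omega)$, $R=\|x-y\|$ and $g=\nabla f(x)$. Then $\|g\|\le R$ and $\langle g,x-y\rangle\ge\mu R^2$.

**Lemma C.2.** *Suppose (G1) and (G2) hold. If $R>0$, then every $\xi\in\partial h(\omega)$ satisfies*
$$\|\xi\|\ge\frac{\langle g,x-y\rangle}{4R}.$$

*Proof.* The claim is immediate if $\|\xi\|\ge R$, so assume $\|\xi\|<R$. It suffices to find a vector $\Delta$ with
$$\|\Delta\|\le2R,\qquad\langle\xi,\Delta\rangle\ge\tfrac12\langle g,x-y\rangle.\tag{9}$$

**Preliminary bounds.** We have $x-y=(\theta-y)+\chi\zeta+v$. Here $\|v\|=\delta W\|r\|\le\delta\chi$ and $|\langle\theta-y,\zeta\rangle|\le\delta\|\theta-y\|$. Hence $R\ge(1-2\delta)(\|\theta-y\|^2+\chi^2)^{1/2}$, which gives
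$$\max\{\|\theta-y\|,\ \chi,\ R_0,\ \|\omega-Sy\|\}\le1.1R.\tag{10}$$

The set $\{\chi=0\}$ lies in the null set $S\Sigma_{2s}$. Put $\lambda=\langle g,\zeta\rangle$. At a regular point with $\chi>0$, define $\nu_{\pi(i)}=a_iz_{\pi(i)}$ for $n<i\le s$, with all other entries zero. Then $\chi\dot\chi=\langle\nu,\dot z\rangle+W^2\langle r,\dot r\rangle$. By Lemma A.1, the derivative of $h$ in the direction $\omega-Su$ is
$$\dot h=\langle g,x-u\rangle+\langle g,Eb\rangle+\frac\lambda\chi\Big(\langle\nu,Eb-u\rangle-W^2\langle v,b\rangle\Big).\tag{11}$$

**Case 1: $R\notin\mathcal R$.** Each entry of $y$ has magnitude at least $8R$ or at most $R/(4\kappa\sqrt k)$. Let $u$ retain the entries of the first kind, so that $\|u-y\|\le\mu R/4$.

By Eq. (10), $|z_j|>6R$ on the support of $u$ and $|z_j|<2R$ elsewhere. Throughout a neighborhood of $\omega$, this support therefore lies within the first $k$ ranks. Thus $b=0$ and $\langle\nu,u\rangle=0$ in Eq. (11). Lemma A.2 gives
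$$\langle\xi,\omega-Su\rangle\ge\langle g,x-u\rangle\ge\langle g,x-y\rangle-\mu R^2/4 .$$
Since $\|\omega-Su\|\le1.1R+1.01R/4$, this proves Eq. (9).

**Estimates for $R\in\mathcal R$.** Put $g_1=\nabla f(\theta+\chi\zeta)$ and $K=\max_{n<m\le s}a_mz_m^\downarrow$. Then
$$\|g-g_1\|\le\sqrt\Gamma\|r\|,\qquad\|\nu\|_\infty=K,\qquad W^2\beta\le K.$$
Take $u=y$ in Eq. (11). By Lemma A.1 and Eq. (10), $\|b\|\le1.2R$ and $\|b\|_1\le8.8\delta\sqrt sR$. Using (G2) and Eqs. (4) and (7), we obtain
$$\begin{aligned}
|\langle g,Eb\rangle|&\le\|Eg_1\|_\bullet\|b\|+\|g-g_1\|\|Eb\|\le2\delta R^2+2\Gamma\|r\|R,\\
|\langle\nu,y\rangle|&\le K\sqrt k\,(R_0+\sqrt k\,z^\downarrow_{n+1})\le2.2\,\delta\sqrt s\,KR,\\
|\langle\nu,Eb\rangle|&\le1.2\,\delta\sqrt s\,KR,\\
W^2|\langle v,b\rangle|&\le8.8\,\delta\sqrt s\,KR.
\end{aligned}$$
Thus, almost everywhere on the open set $\{R\in\mathcal R\}$,
$$\langle\nabla h,\omega-Sy\rangle\ge\langle g,x-y\rangle-R\Big[2\delta R+2\Gamma\|r\|+13\delta\sqrt s\,\frac{|\lambda|K}\chi\Big].\tag{12}$$

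In the remaining two cases we establish
$$\Gamma\|r\|\le\delta R,\qquad\sqrt s\,|\lambda|K/\chi\le9\ell R.\tag{13}$$
These bounds make the bracket in Eq. (12) at most $120\ell\delta R=\mu R/2$.

We need two more estimates. First, strong convexity gives $\langle g_1-\nabla f(\theta),\zeta\rangle\ge\mu\chi$. Combining this with $\|g-g_1\|\le\delta\chi$ and (G2), we get
$$\lambda\ge\tfrac34\mu\chi-R/W.\tag{14}$$
If $\chi=0$, then $x=\theta$, and so $|\lambda|\le R/W$.

Second, for $2n<m\le s$, the $n$ ranks $i\in(m-n,m]$ have $a_i\ge a_m/2$ and $z_i^\downarrow\ge z_m^\downarrow$. Hence $\chi^2\ge\frac n2a_m(z_m^\downarrow)^2$. For $n<m\le2n$, we use $\chi^2\ge a_m(z_m^\downarrow)^2$ and $a_m\le1/n$. When $\chi>0$, these give
$$\frac{a_mz_m^\downarrow}\chi\le\frac1{\sqrt n}\quad(n<m\le2n),\qquad\frac K\chi\le W\sqrt{\frac2n}.\tag{15}$$

**Case 2: $R\in\mathcal R$ and $\lambda<2R/W$.** These conditions persist near $\omega$. There, Eq. (14) gives $|\lambda|\le2R/W$ and $\chi\le4\kappa R/W$. Therefore, wherever $\chi>0$,
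$$\Gamma\|r\|\le\Gamma\chi/W\le4\kappa\delta^2R\le\delta R,\qquad\sqrt s\,|\lambda|K/\chi\le2\sqrt{2\ell}\,R .$$
So Eq. (13) holds almost everywhere near $\omega$. Substituting it into Eq. (12) and then applying Lemma A.2 gives Eq. (9), with $\Delta=\omega-Sy$.

**Case 3: $R\in\mathcal R$ and $\lambda\ge2R/W$.** Now $\chi>0$, and Eq. (14) gives $\bar\lambda:=\lambda/\chi\ge\mu/2$. The right side of Eq. (12) is continuous near $\omega$, so Eq. (12) holds at $\omega$ with $\xi$ in place of $\nabla h$. It remains to prove Eq. (13) at $\omega$. We do this by testing directions that shrink the small entries of $z$.

Fix $2n<m\le s$. Put $\tau=z_m^\downarrow$ and $u=\mathrm{soft}_\tau(z)$, both of which depend continuously on the message. At each regular point, $u$ is supported on $H$, so $b=0$ in the direction $\omega-Su$. Hence
$$\dot h=\langle g,v\rangle+\langle g,\theta-u\rangle+\bar\lambda\big(\langle\nu,z-u\rangle+W^2\|r\|^2\big).$$
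We bound the terms as follows.

- Monotonicity of $\nabla f$ and (G2) give $\langle g,v\rangle\ge\langle g_1,v\rangle=\langle Sg_1,r\rangle\ge-8R\|r\|$.
- Since $\tau\ge\beta$, the vector $\theta-u$ is $2s$-sparse with entries at most $\tau$ in magnitude. Thus $\langle g,\theta-u\rangle\ge-R\sqrt{2s}\,\tau$ and $\|\omega-Su\|\le\|r\|+1.01\sqrt{2s}\,\tau$.
- Every term of $\langle\nu,z-u\rangle$ is nonnegative. The ranks in $(m-n,m]$ contribute at least $\frac n2a_m\tau^2$.

Put $Z^2=\frac n2\tau^2+\|r\|^2$. Near $\omega$ we have $\bar\lambda>0$, and also $a_m\le W^2$. Applying Lemma A.2 and using $\|\xi\|<R$, we obtain
$$\bar\lambda a_mZ^2\le R\,(9\|r\|+3\sqrt s\,\tau)\le\sqrt{81+18\ell}\,RZ\le6\sqrt\ell\,RZ .$$
Thus $\bar\lambda a_mZ\le6\sqrt\ell R$. In particular,
$$\sqrt s\,\bar\lambda a_mz_m^\downarrow\le6\sqrt2\,\ell R\le9\ell R.$$
For $n<m\le2n$, the same bound follows from Eq. (15) and $|\lambda|\le R$. This proves the second part of Eq. (13).

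For the first part, take $m=s$. Then
$$\Gamma\|r\|=\delta^2W^2\|r\|\le12\kappa\delta^2\sqrt\ell\,R\le\delta R .$$
Hence Eq. (9) holds with $\Delta=\omega-Sy$. □

### C.3 Proof of Theorem 4.1

Work on the event of Lemma C.1. At $\omega=Sy$ we have $z=y$ and $\chi=0$, so $D_1(Sy)=y$. By Eq. (6), $\chi$ is $4.6W$-Lipschitz. The Lipschitz constant of $D_1$ is therefore at most $8\sqrt\Gamma+4.6W\le5W$.

Strong convexity gives
$$\langle g,x-y\rangle\ge f(x)-f(y)+\frac\mu2R^2\ge R\sqrt{2\mu\,(f(x)-f(y))}.$$
Eq. (3) now follows from Lemma C.2 when $R>0$, and it is trivial when $R=0$. It is unchanged by rescaling $f$. □

### C.4 Proof of Corollary 4.2

A decoder that is benign for the whole class has $\Sigma_k$ in its range. Locally Lipschitz maps do not increase Hausdorff dimension, so $p^*\ge k$. Theorem 3.5 gives $p^*\ge\rho^2d$.

If the claimed upper bound is at least $d$, use the identity decoder. Otherwise, construct $D_1$ with its parameters set for condition number $1$, and fix a realization satisfying (G1).

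For $f_0(x)=\frac12\|x-y\|^2$, we have $\nabla f_0(u+t\zeta)=u-y+t\zeta$. So (G1) implies (G2) for all $y\in\Sigma_k$ at once. By Lemma C.2, every subgradient of $h_0=f_0\circ D_1$ has norm at least $R/4$.

Now let $f\in\mathcal F(k,\kappa)$ have minimizer $y$. The gradient of $\frac2{L+\mu}h-h_0$ has norm at most $5W\rho R$ almost everywhere. By the Clarke sum rule, $0\notin\partial h(\omega)$ whenever $R>0$ and $20W\rho<1$. Since $W=240\ell\sqrt{d/p}$, the last condition holds for $p>(4800\ell)^2\rho^2d$. □

### C.5 Proof of Proposition 4.3

For each $j$, consider the event that Eq. (3) holds with $y=te_j$ for infinitely many positive integers $t$. By the reverse Fatou lemma, it has probability at least $1/2$. Some realization $D$ therefore lies in at least $d/2$ of these events.

Fix a point where $D$ is differentiable, with value $x$ and Jacobian $J$. For each such $j$ and infinitely many $t$,
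$$\|J^\top(x-te_j)\|^2\ge\tfrac1{16}\|x-te_j\|^2 .$$
Letting $t\to\infty$ gives $\|J^\top e_j\|^2\ge1/16$. Summing over these $j$ yields $d/32\le\|J\|_F^2\le p\Lambda^2$. □
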